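# CONTINUATION FOR RIGHT DEFINITE MULTIPARAMETER EIGENVALUE PROBLEMS: POLYNOMIAL COST FOR MOST MULTIINDICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plestenjak applied the continuation method to right definite two-parameter eigenvalue problems. His homotopy can have singular points, and he gives no bound for the number of steps. For real symmetric right definite problems with any number $k$ of parameters we construct an explicit real homotopy that has no singular points before its endpoint. A deterministic algorithm follows the curve of a prescribed multiindex without switching. Suppose that the matrices are normalized, that the orders of the $k$ equations add up to $K$, and that a lower bound $\delta$ for the definiteness determinant is given. Then the number of steps needed for accuracy $\epsilon$, averaged over the multiindices, is $O(kK\log(K/(\delta\epsilon)))$, and each step has polynomial cost. This holds for every such problem, including those with multiple eigenvalues. A polynomial bound for every single multiindex would solve the P-matrix linear complementarity problem in polynomial time. We also find the best lower bound, in terms of the right-hand side matrices, for the distance between eigenvectors.

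**Key words.** right definite multiparameter problem, continuation method, multiindex, complexity, branch points

**AMS subject classifications.** 65F15, 65H20, 65Y20, 15A18, 15A69

## 1. Introduction.

This paper concerns the eigenvalue problem with $k\ge2$ parameters

$$A_ix_i=\lambda_1B_{i1}x_i+\dots+\lambda_kB_{ik}x_i,\qquad i=1,\dots,k,\tag{1.1}$$

in which $A_i$ and $B_{ij}$ are real symmetric matrices of order $n_i$. We write

$$B_i(\lambda):=\sum_j\lambda_jB_{ij},\qquad W_i(\lambda):=A_i-B_i(\lambda),\qquad K:=\sum_in_i,\qquad N:=\prod_in_i.$$

The symbol $\|\cdot\|$ denotes the Euclidean and the spectral norm, while $|\cdot|$ denotes the maximum norm on $\mathbb C^k$ and the matrix norm that it induces. Throughout the paper the equations are scaled so that

$$\|A_i\|\le1,\qquad\sum_j\|B_{ij}\|\le1,\tag{1.2}$$

and the problem is *right definite*, that is,

$$\det\big[x_i^TB_{ij}x_i\big]_{i,j=1}^k\ge\delta>0\quad\text{for all unit vectors }x_i\in\mathbb R^{n_i}.\tag{1.3}$$

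If (1.1) holds with nonzero $x_i$, then $\lambda$ is an *eigenvalue* with *eigenvector* $x_1\otimes\dots\otimes x_k$. All eigenvalues are real. An eigenvalue has the *multiindex* $m=(m_1,\dots,m_k)$, where $1\le m_i\le n_i$, if $0$ is the $m_i$th smallest eigenvalue of $W_i(\lambda)$ for every $i$. Each of the $N$ multiindices belongs to exactly one eigenvalue $\lambda^m$ [26, Theorem 1.4.1]. In Sturm–Liouville problems the multiindex prescribes the numbers of zeros of the eigenfunctions.

The classical approach [4] turns (1.1) into generalized eigenvalue problems of order $N$, which share the operator determinant

$$\Delta_0=\sum_\pi\operatorname{sgn}(\pi)\,B_{1\pi(1)}\otimes\dots\otimes B_{k\pi(k)}.$$

Its cost is exponential in $k$, as is the cost of the recent contour method of Graf and Townsend [13]. Ji [16] uses bisection for tridiagonal two-parameter problems, but nesting one bisection for each parameter is again exponential in $k$. Eisenmann and Nakatsukasa [12], for $k=2$, and Eisenmann [11], for all $k$, compute $\lambda^m$ with iterations that are cheap. They prove local convergence, and global convergence for certain extreme eigenvalues.

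Shimasaki [23] used continuation for two-parameter problems whose tridiagonal structure rules out singular points. Plestenjak [20] extended the method to all right definite two-parameter problems. His eigenvalue curves can meet, so he controls the step size with a lower bound for the distance between eigenvectors [20, Theorem 3.7]. He shows that his corrector has quadratic order if it converges to a nonsingular point [20, Theorem 4.4]. Termination and the number of steps are not analyzed. The later homotopies of [10, 22], and of [21] for rectangular problems, allow any number of parameters. They avoid singular points by random complex choices and do not lead to a prescribed multiindex. General bounds for certified path tracking [5, 18] depend on the conditioning along the path, and polynomial bounds such as [17] hold on average over random input systems.

We give a real homotopy that has no singular points for $t<1$, for every right definite problem and every $k$. Given $\delta$, a multiindex $m$ and $\epsilon\in(0,1]$, our deterministic algorithm returns $\lambda^m$ with error at most $\epsilon$. The main result, Theorem 5.3, says that the number $\ell(m)$ of its steps satisfies

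$$\frac1N\sum_m\ell(m)=O\Big(kK\log\frac K{\delta\epsilon}\Big)\tag{1.4}$$

for every problem with (1.2) and (1.3). No gap between eigenvalues enters, and the data are neither random nor perturbed. Consequently, for all but one percent of the multiindices of any given problem, $\lambda^m$ is computed at a cost polynomial in $K$ and $\log(1/(\delta\epsilon))$. We know of no earlier bound of this kind for a prescribed multiindex.

The result has two limitations. It bounds an average over $m$, and §6 explains the obstacle to a bound for each $m$. Also, the gain in complexity concerns growing $k$. For $k=2$ we remove the singular points of [20] and prove termination with a bound for the number of steps, but we do not claim to be faster than bisection.

Several ingredients come from elsewhere. Separating real roots by an imaginary shift is a classical device related to the Hermite–Biehler theorem; see de Bruijn [8] and the similar deformation of Nuij [19]. Bohte [6] applied Newton's method to the determinantal form of (1.1). Power series predictors appear in [14, 18, 24], and coverings by logarithmically many discs that avoid complex singularities appear in [27]. Averaging over all paths of one problem is known from pivoting methods [1, 25]. It is also used by Dedieu, Malajovich and Shub [9], who treat all central paths of a hyperplane arrangement as one algebraic curve.

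In §2 we introduce a condition number and prove the sharp form of Plestenjak's bound for eigenvectors. In §3 we construct the homotopy. The algorithm is given in §4, and its steps are counted in §5. In §6 we discuss an example.

## 2. The condition number and the distance between eigenvectors.

A *density matrix* is a real positive semidefinite matrix of trace $1$. Let $\mathcal J$ be the set of all $k\times k$ matrices $[\operatorname{tr}(\rho_iB_{ij})]_{i,j}$, where $\rho_i$ is a density matrix of order $n_i$. This set is convex.

**LEMMA 2.1.** *Every $J\in\mathcal J$ is nonsingular, with $|J|\le1$ and $|J^{-1}|\le k/\delta$.*

*Proof.* A density matrix is a convex combination of matrices $xx^T$ with $\|x\|=1$. The determinant is linear in each row, so (1.3) gives $\det J\ge\delta$. By (1.2) we have $|J|\le1$. Hadamard's inequality then bounds all minors of $J$ by $1$, and Cramer's rule completes the proof. □

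From now on $\kappa$ is a given number such that

$$|J^{-1}|\le\kappa\quad\text{for all }J\in\mathcal J.\tag{2.1}$$

Necessarily $\kappa\ge1$, and $\kappa=k/\delta$ is always admissible.

For a symmetric matrix $E$ put $\gamma(E):=4/(1+\|E\|\|E^{-1}\|)$ if $E$ is positive or negative definite, and $\gamma(E):=0$ otherwise. Define

$$\eta:=\inf_{d\in\mathbb R^k,\ |d|=1}\ \max_i\gamma(B_i(d)).$$

**THEOREM 2.2.** *Let $x_1\otimes\dots\otimes x_k$ and $y_1\otimes\dots\otimes y_k$ be eigenvectors with real unit factors. If they belong to different eigenvalues, or more generally are $\Delta_0$-orthogonal, then*

$$\max_i\|x_i-y_i\|^2\ge\eta\ge\frac4{1+\kappa}.$$

*If all $n_i\ge2$ and the $B_{ij}$ are fixed, then no constant larger than $\eta$ is valid for all $A_1,\dots,A_k$.*

*Proof.* The $\Delta_0$-product of the two tensors equals $\det[x_i^TB_{ij}y_i]$. It vanishes exactly when some real $d\ne0$ satisfies $x_i^TB_i(d)y_i=0$ for all $i$. For different eigenvalues, their difference is such a $d$.

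Suppose that $E=B_i(d)$ is definite, and let $a$ and $b$ be the smallest and the largest modulus of its eigenvalues. The quadratic form of $E$ takes the same value at $x_i-y_i$ and at $x_i+y_i$. Hence

$$b\|x_i-y_i\|^2\ge a\|x_i+y_i\|^2=a(4-\|x_i-y_i\|^2),$$

that is, $\|x_i-y_i\|^2\ge\gamma(E)$. This is Wielandt's inequality, which [20] applies to $\Delta_0$ instead. The first bound follows.

Next let $|d|=1$, and choose unit vectors $u_i$ that minimize $|u_i^TB_i(d)u_i|$. By (2.1) one of these minima is at least $1/\kappa$. The corresponding $B_i(d)$ is definite, has norm at most $1$, and its inverse has norm at most $\kappa$. So $\eta\ge4/(1+\kappa)$.

For the last statement fix $d\neq0$ and $i$, and put $E=B_i(d)$. There are linearly independent unit vectors $x_i,y_i$ with $x_i^TEy_i=0$ and with $\|x_i-y_i\|^2$ as close to $\gamma(E)$ as we wish:

- If $E$ is definite, take $(\sqrt b\,u\pm\sqrt a\,v)/\sqrt{a+b}$, where $u,v$ are orthonormal eigenvectors for the moduli $a,b$.
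- If $E$ is singular, take $x_i\in\ker E$ and $y_i$ close to $x_i$.
- Otherwise there are unit eigenvectors $u,v$ with eigenvalues $a>0>-b$. Normalize $\sqrt b\,u+s\sqrt a\,v$ and $\sqrt b\,u+s^{-1}\sqrt a\,v$, where $s\ne1$ is close to $1$.

Choose $w$ with $w^Tx_i=0$ and $w^Ty_i=1$. Put $r=Ey_i$ and $A_i=rw^T+wr^T-(r^Ty_i)ww^T$. Then $A_ix_i=0$ and $A_iy_i=B_i(d)y_i$, so the two tensors are eigenvectors for the eigenvalues $0$ and $d$. Multiplying $d$ and all $A_i$ by a small positive number ensures (1.2). □

Theorem 2.2 applies, after scaling, to each intermediate problem of the homotopy in [20]. It removes the factor $1/\min(n_1,n_2)$ from the constant given by [20, Theorem 3.7 and Lemma 3.8], and it shows that better bounds of this type do not exist. Such a bound does not limit how fast an eigenvector turns, however. To bound the number of steps we use a different homotopy, in which the eigenvalue curves themselves stay apart.

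## 3. A homotopy without singular points.

We write $\iota$ for the imaginary unit.

**LEMMA 3.1.** *Let $M$ be a real symmetric matrix with eigenvalues $w_1\le\dots\le w_n$, and let $\tau>0$. The polynomial*

$$f(s):=\operatorname{Re}\det(M-sI+\iota\tau I),\qquad s\in\mathbb R,$$

*has degree $n$ and $n$ real roots $\sigma_1<\dots<\sigma_n$, which satisfy*

$$|\sigma_l-w_l|\le n\tau,\qquad\sigma_{l+1}-\sigma_l\ge\pi\tau/n.\tag{3.1}$$

*Each $\sigma_l=\sigma_l(M,\tau)$ is real analytic. Its derivative with respect to $M$ in a symmetric direction $E$ is $\operatorname{tr}(\rho E)$ for a density matrix $\rho$ that does not depend on $E$.*

*Proof.* Let $\operatorname{arccot}$ take values in $(0,\pi)$. The function

$$\theta(s):=\sum_{r=1}^n\operatorname{arccot}\frac{w_r-s}\tau$$

is a continuous branch of the argument of the nonzero number $\det(M-sI+\iota\tau I)$. It is therefore real analytic in $(M,\tau,s)$. For fixed $\tau$ its differential is

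$$d\theta=-\tau\operatorname{tr}\big(G\,(dM-ds\,I)\big),\qquad G:=\big((M-sI)^2+\tau^2I\big)^{-1}.\tag{3.2}$$

Thus $\theta$ increases from $0$ to $n\pi$, and $0<\theta'(s)\le n/\tau$. The roots of $f$ are the solutions of $\theta(\sigma_l)=(l-\frac12)\pi$, which gives the second inequality in (3.1). Since $\operatorname{arccot}n<1/n$, we have

$$\theta(w_l-n\tau)<(l-1)\pi+1,\qquad\theta(w_l+n\tau)>l\pi-1,$$

and the first inequality follows. The implicit function theorem and (3.2) give the remaining claims, with $\rho=G/\operatorname{tr}G$ at $s=\sigma_l$. □

We also put $\sigma_l(M,0):=w_l$. Let $b_{ij}:=e_1^TB_{ij}e_1$ and $b_i(\lambda):=\sum_j\lambda_jb_{ij}$, and define

$$M_i(\lambda,t):=tW_i(\lambda)-(1-t)b_i(\lambda)I,\qquad Z_i^\pm(\lambda,t):=M_i(\lambda,t)\pm\iota(1-t)I.$$

Our homotopy is $H=(H_1,\dots,H_k)$, where

$$H_i(\lambda,t):=\tfrac12\big(\det Z_i^+(\lambda,t)+\det Z_i^-(\lambda,t)\big).\tag{3.3}$$

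The polynomial $H_i$ has real coefficients, total degree at most $n_i$ in $\lambda$, and degree at most $n_i$ in $t$. At $t=1$ it equals $\det W_i(\lambda)$.

To tell the solution curves apart, we define for $\lambda\in\mathbb R^k$ and $t\le1$

$$F^m(\lambda,t):=\Big(\sigma_{m_i}\big(M_i(\lambda,t),1-t\big)\Big)_{i=1}^k.$$

For real $\lambda$ we have $H(\lambda,t)=0$ exactly when $F^m(\lambda,t)=0$ for some $m$. At $t=0$ the matrices $M_i$ are scalar, and $F^m=0$ is the nonsingular linear system

$$b_i(\lambda)=\sigma_{m_i}(0,1)=-\cot\frac{(2m_i-1)\pi}{2n_i},\qquad i=1,\dots,k.\tag{3.4}$$

**THEOREM 3.2.** *For every multiindex $m$ and every $t\in[0,1]$, the map $F^m(\cdot,t)$ has exactly one zero $\lambda^m(t)$. This zero is analytic on $[0,1)$, satisfies $\lambda^m(1)=\lambda^m$, and has the following properties.*

(i) *For all $\lambda\in\mathbb R^k$ we have $\kappa^{-1}|\lambda-\lambda^m(t)|\le|F^m(\lambda,t)|\le|\lambda-\lambda^m(t)|$.*

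(ii) *We have $|\lambda^m(t)|\le K\kappa$ and $|\lambda^m(t)-\lambda^m|\le4K\kappa^2(1-t)$.*

(iii) *If $m_i\ne m_i'$, then $|\lambda^m(t)-\lambda^{m'}(t)|\ge\pi(1-t)/n_i$.*

(iv) *For $t<1$ the Jacobian $D_\lambda H$ is nonsingular at $(\lambda^m(t),t)$. With $\Omega:=\operatorname{diag}(|\det Z_i^+|)$ evaluated at this point, $|(\Omega^{-1}D_\lambda H)^{-1}|\le2K^2\kappa$.*

*Proof.* Let $0\le t<1$ and $\tau=1-t$. By Lemma 3.1 there are density matrices $\rho_i$ such that

$$\frac{\partial F_i^m}{\partial\lambda_j}=-\operatorname{tr}\big((t\rho_i+\tau e_1e_1^T)B_{ij}\big).$$

So $-D_\lambda F^m\in\mathcal J$. We integrate along a segment and use the convexity of $\mathcal J$ to obtain

$$\kappa^{-1}|\lambda-\lambda'|\le|F^m(\lambda,t)-F^m(\lambda',t)|\le|\lambda-\lambda'|.\tag{3.5}$$

Hence $F^m(\cdot,t)$ is injective and has a closed image. The image is also open, because the Jacobian is nonsingular. The map is therefore a bijection of $\mathbb R^k$. Its zero is analytic in $t$ by the implicit function theorem, and (3.1) gives

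$$|\lambda^m(t)|\le\kappa|F^m(0,t)|\le\kappa(t+K\tau)\le K\kappa.$$

We have $\|M_i(\lambda,t)-W_i(\lambda)\|\le\tau(1+2|\lambda|)$. Weyl's inequality and (3.1) yield

$$|F^m(\lambda,t)-F^m(\lambda,1)|\le\tau(K+1+2|\lambda|).$$

Thus (3.5) holds for $t=1$ as well, and any limit point of $\lambda^m(t)$ as $t\to1$ is a zero of $F^m(\cdot,1)$. This zero is unique, and it is $\lambda^m$ by definition. This proves (i). Moreover $|\lambda^m|\le\kappa|F^m(0,1)|\le\kappa$, so

$$|\lambda^m(t)-\lambda^m|\le\kappa|F^m(\lambda^m,t)|\le\kappa\tau(K+1+2\kappa)\le4K\kappa^2\tau,$$

which completes (ii).

If $m_i\ne m_i'$, then $|F_i^m(\lambda^{m'}(t),t)|\ge\pi\tau/n_i$ by (3.1). So (iii) follows from (i).

For real arguments we have $H_i=|\det Z_i^+|\cos\theta_i$, where $\theta_i$ is the value $\theta(0)$ for the matrix $M_i$. On the curve $\cos\theta_i=0$, and (3.2) shows that

$$\Omega^{-1}D_\lambda H=\operatorname{diag}(\pm\tau\operatorname{tr}G_i)\,D_\lambda F^m,\qquad G_i=(M_i^2+\tau^2I)^{-1}.$$

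By (3.1), $M_i$ has an eigenvalue of modulus at most $n_i\tau$. Hence $\tau\operatorname{tr}G_i\ge1/((n_i^2+1)\tau)\ge1/(2K^2)$, which proves (iv). □

By (i), one evaluation of $F^m$ certifies that a point is close to the curve with multiindex $m$. This test takes the place of the comparison of eigenvectors in [20].

## 4. Numerical methods.

Let $\epsilon\in(0,1]$ be the required accuracy. We fix

$$L:=\Big\lceil\log_2\frac{128K^3\kappa^3}\epsilon\Big\rceil,\quad\Lambda:=2^L,\quad T:=1-\frac\epsilon{8K\kappa^2},\quad p:=12L,\quad\zeta:=\Lambda^{-7p-15}.\tag{4.1}$$

These constants are chosen to keep the proofs short. Note that $\Lambda\ge128$. By Theorem 3.2(ii) we have $|\lambda^m(T)-\lambda^m|\le\epsilon/2$, so it is enough to follow the curve on $[0,T]$. Multiple eigenvalues therefore need no special treatment.

The corrector is Newton's method for $H(\cdot,t)$. To define the predictor, suppose that $D_\lambda H(\mu,t)$ is nonsingular, and let $y(h)$ be the unique power series with

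$$H(y(h),t+h)=H(\mu,t),\qquad y(0)=\mu.\tag{4.2}$$

The predictor $P(\mu,t;h)$ is this series truncated after the term of degree $p$.

**LEMMA 4.1.** *Let $t\in[0,T]$ and $\lambda^*=\lambda^m(t)$.*

(i) *If $|\mu-\lambda^*|\le\Lambda^{-4}$, then $D_\lambda H(\mu,t)$ is nonsingular, and the Newton iterate $\mu'$ of $\mu$ satisfies $|\mu'-\lambda^*|\le\frac12\Lambda^4|\mu-\lambda^*|^2$.*

(ii) *The curve $\lambda^m(\cdot)$ continues holomorphically to the open disc with center $t$ and radius $\Lambda^{-7}$, where its norm is at most $K\kappa+1$.*

(iii) *If $|\mu-\lambda^*|\le\zeta$, then the coefficient of $h^j$ in $y(h)$ has norm at most $\Lambda^{7j}$ for $j\geq1$, and*

$$|P(\mu,t;h)-P(\lambda^*,t;h)|\le\Lambda^{-7}\quad\text{for }0\le h\le1.$$

*Proof.* Put $g(z,s):=\Omega^{-1}H(\lambda^*+z,t+s)$, with the constant matrix $\Omega$ of Theorem 3.2(iv). This scaling changes neither Newton's method nor the solution of (4.2). We have

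$$Z_i^\pm(\lambda^*+z,t+s)-Z_i^\pm(\lambda^*,t)=s\big(W_i(\lambda^*+z)+b_i(\lambda^*+z)I\mp\iota I\big)-tB_i(z)-(1-t)b_i(z)I.$$

For complex $z,s$ with $|z|,|s|\le1/\Lambda$, the norm of this matrix is at most

$$(2K\kappa+5)/\Lambda\le7K\kappa/\Lambda\le(1-T)/K.$$

Since $\|Z_i^\pm(\lambda^*,t)^{-1}\|\le1/(1-T)$, it follows that $|g|\le(1+1/K)^K<3$ on this polydisc. On the polydisc of half the radius, Cauchy's estimates give, with respect to maximum norms,

$$|Dg|\le6\Lambda,\qquad|D^2g|\le48\Lambda^2\le\tfrac12\Lambda^3.$$

Let $Y:=D_zg(0,0)$. Then $|Y^{-1}|\le2K^2\kappa\le\Lambda$, and therefore

$$|I-Y^{-1}D_zg(z,s)|\le\tfrac12,\qquad|D_zg(z,s)^{-1}|\le2\Lambda\qquad\text{for }|z|,|s|\le\Lambda^{-4}.\tag{4.3}$$

Taylor's formula now gives $|\mu'-\lambda^*|\le2\Lambda\cdot\frac14\Lambda^3|\mu-\lambda^*|^2$, which is (i).

For $u\in\mathbb C^k$ and $s\in\mathbb C$ with $|u|,|s|<\Lambda^{-7}$, consider the map

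$$z\mapsto z-Y^{-1}\big(g(z,s)-g(u,0)\big).$$

By (4.3) it is a contraction with factor $\frac12$ on $|z|\le\Lambda^{-4}$. It moves the origin by at most $\Lambda\cdot6\Lambda\cdot\Lambda^{-7}\le\frac12\Lambda^{-4}$. So it has a unique fixed point $z(u,s)$ in this polydisc, and $z(u,0)=u$. The fixed point is holomorphic in $(u,s)$, being the uniform limit of the iterates. The function $\lambda^*+z(0,s)$ is the continuation required in (ii).

Write $z(u,s)=\sum_jc_j(u)s^j$. For $\mu=\lambda^*+u$ the solution of (4.2) is $\lambda^*+z(u,h)$. Cauchy's estimate gives $|c_j(u)|\le\Lambda^{7j}$, and the Schwarz lemma then gives $|c_j(u)-c_j(0)|\le2\Lambda^{7j+7}|u|$. If $|u|\le\zeta$, the sum of these bounds over $0\le j\le p$ is at most $\Lambda^{7p+8}\zeta=\Lambda^{-7}$. □

In the following algorithm, to *round* a vector means to replace each coordinate by a nearest integer multiple of $\zeta$.

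**ALGORITHM 1.**

*Initialization*

(i) Use (3.4) to compute a rounded vector $\mu$ with $|\mu-\lambda^m(0)|\le\zeta$.

(ii) Start a list of intervals with the single entry $[0,T]$.

*Main loop*

Repeat:

1) Remove the leftmost interval $[t,t+h]$ from the list.
2) Round $P(\mu,t;h)$ and call the result $\nu$.
3) If $|F^m(\nu,t+h)|>\Lambda^{-6}$, *reject* the interval and put its two halves in the list.
4) Otherwise *accept* it. Apply $\lceil\log_2(7p+11)\rceil$ Newton iterations for $H(\cdot,t+h)$ to $\nu$, rounding after each, and call the result $\mu$.

Until the list is empty. Return $\mu$.

Every pass through the main loop counts as one *step*, whether the interval is accepted or rejected.

**DEFINITION 4.2.** *An interval $[t,t+h]\subset[0,T]$ is good for $m$ if $\lambda^m(\cdot)$ continues holomorphically from $t$ to the disc $|s-t|<2h$ and has norm at most $\Lambda^5$ there.*

**THEOREM 4.3.** *For every multiindex $m$, Algorithm 1 terminates and returns $\mu$ with $|\mu-\lambda^m|\le\epsilon$. At the start of each step $|\mu-\lambda^m(t)|\le\zeta$. An interval that is good for $m$ is never rejected, and every interval with $h\le\frac12\Lambda^{-7}$ is good.*

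*Proof.* The intervals in the list always form a partition of $[t,T]$. The bound $|\mu-\lambda^m(t)|\le\zeta$ holds initially, and a rejection changes neither $\mu$ nor $t$.

If the interval is accepted, Theorem 3.2(i) gives $|\nu-\lambda^m(t+h)|\le\kappa\Lambda^{-6}\le\Lambda^{-5}$. By Lemma 4.1(i), the errors of the rounded Newton iterates satisfy

$$e_{r+1}\le\tfrac12\Lambda^4e_r^2+\tfrac12\zeta.$$

Induction gives $e_r\le\max(\Lambda^{-4-2^r},\zeta)$, and this equals $\zeta$ once $2^r\ge7p+11$. So the bound is preserved.

Suppose that the interval is good. The continuation agrees with the curve on $[t,t+h]$, because both are analytic there. By Cauchy's estimate,

$$|P(\lambda^m(t),t;h)-\lambda^m(t+h)|\le\Lambda^5\sum_{j>p}2^{-j}=\Lambda^{-7}.$$

Adding the error from Lemma 4.1(iii) and the rounding error, we get $|\nu-\lambda^m(t+h)|\le3\Lambda^{-7}\le\Lambda^{-6}$. By Theorem 3.2(i) the interval is accepted.

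Intervals with $h\le\frac12\Lambda^{-7}$ are good by Lemma 4.1(ii), so the algorithm terminates. The final error is at most $\zeta+\epsilon/2\le\epsilon$. □

**LEMMA 4.4.** *The initialization and each step of Algorithm 1 need $O(K^3L^3)$ arithmetic operations, comparisons and roundings. If the matrices, $\kappa$ and $\epsilon$ are rational, they need a number of bit operations that is polynomial in the length of the input.*

*Proof.* For the test in 3) we compute the characteristic polynomial of $M_i$ in $O(n_i^3)$ rational operations. A shift of the variable then gives the polynomial $f$ of Lemma 3.1. All roots of $f$ are real, so Descartes' rule of signs gives the exact number of roots on either side of any point. This decides the test. Bisection with $O(L^2)$ such counts gives the right-hand side of (3.4) with error at most $\zeta/(2\kappa)$. This suffices for the initialization, because $[b_{ij}]\in\mathcal J$.

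A Newton iteration costs $O(K^3)$ operations, since

$$\frac{\partial H_i}{\partial\lambda_j}=-\operatorname{Re}\Big(\det Z_i^+\cdot\operatorname{tr}\big((Z_i^+)^{-1}(tB_{ij}+(1-t)b_{ij}I)\big)\Big).$$

The coefficients $c_1,\dots,c_p$ of the predictor are found one at a time. By (4.2), $-D_\lambda H(\mu,t)c_j$ is the coefficient of $h^j$ in $H(\mu+\sum_{0<l<j}c_lh^l,\,t+h)$. The determinants are evaluated by Gaussian elimination over truncated power series. Invertible pivots exist because $Z_i^\pm(\mu,t)$ is nonsingular. Each coefficient costs $O(K^3p^2)$ operations, which proves the first claim.

Now let the input be rational. The numbers $t/T$ and $h/T$ have $O(L)$ bits, and the coordinates of all rounded vectors have $O(L^2)$ bits. Determinants, inverses and characteristic polynomials of rational matrices can be computed exactly in polynomial time. The same holds for determinants of univariate polynomial matrices. It remains to bound the lengths of the $c_j$. We know that $|c_j|\le\Lambda^{7j}$, so only the denominators are in question.

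Let $Q$ be the least common denominator of the matrix entries, of $t$ and of the coordinates of $\mu$. The system

$$Q^{3K}\big(H(\mu+z,t+h)-H(\mu,t)\big)=0$$

has integer coefficients. Let $V$ be its Jacobian with respect to $z$ at the origin. Then $d=\det V$ is a nonzero integer of polynomial length. Substitute $z=d\,z'$ and $h=d^2h'$, and multiply by $d^{-2}\operatorname{adj}V$. The system becomes $z'=\Phi(z',h')$, where $\Phi$ has integer coefficients, and each of its monomials contains $h'$ or has degree at least $2$ in $z'$. The power series solution of this equation has integer coefficients. Hence $d^{2j-1}c_j$ is an integer vector. □

## 5. The number of steps.

Theorem 4.3 alone permits about $\Lambda^7$ steps, which is exponential in $L$. A long interval, however, can be rejected only if the curve behaves badly at nearby complex values of $t$. All $N$ curves satisfy the same polynomial system (3.3), and we show that together they have only $O(kKN)$ bad intervals of each length.

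The complex zero set of $H$ may be singular or reducible. We therefore count on a nearby smooth curve and pass to the limit. This perturbation is used only in the proof.

Let $\mathcal P$ be the space of complex systems $\widetilde H=(\widetilde H_1,\dots,\widetilde H_k)$ in which $\widetilde H_i$ has degree at most $n_i$ in $\lambda$ and at most $n_i$ in $t$. We homogenize $\widetilde H_i$ to bidegree $(n_i,n_i)$ and denote the common zero set in $\mathbb P^k\times\mathbb P^1$ by $X$. The *total ramification* of a holomorphic map between Riemann surfaces is the sum of $e-1$ over all points, where $e$ is the local degree.

**LEMMA 5.1.** *For all $\widetilde H$ in a dense subset of $\mathcal P$, the set $X$ is a smooth connected curve, and the projection $t:X\to\mathbb P^1$ has degree $N$ and total ramification*

$$R=(k+1)(K-k)N.$$

*Moreover, the set $S$ of points of $X$ at which $\lambda$ is infinite, or some $\lambda_j$ equals $0$ or $1$, has at most $(2k+1)kN$ elements.*

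*Proof.* Divisors of bidegree $(n_i,n_i)$ are very ample. By Bertini's theorem [15, II.8.18, III.7.9], $k$ general ones meet transversally in a smooth connected curve. They also meet each of the $2k+1$ hypersurfaces that define $S$ in a finite set.

Let $\alpha$ and $\beta$ be the hyperplane classes of $\mathbb P^k$ and $\mathbb P^1$. Then $\alpha^{k+1}=\beta^2=0$, and $\alpha^k\beta$ is the class of a point. The class of $X$ is

$$N(\alpha+\beta)^k=N(\alpha^k+k\alpha^{k-1}\beta),$$

so $X\cdot\beta=N$ and $X\cdot\alpha=kN$. These numbers give the degree of the projection and the bound for $S$.

The canonical class of $\mathbb P^k\times\mathbb P^1$ is $-(k+1)\alpha-2\beta$. By the adjunction formula [15, II.8.20], the canonical divisor of $X$ has degree

$$X\cdot\big((K-k-1)\alpha+(K-2)\beta\big)=N\big(k(K-k-1)+K-2\big).$$

By the Riemann–Hurwitz formula [15, IV.2.4] this degree equals $R-2N$. □

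We also need Schottky's theorem in the form due to Ahlfors [2]. If $\varphi$ is holomorphic in the unit disc and omits the values $0$ and $1$, then

$$\log|\varphi(z)|\le\frac{1+|z|}{1-|z|}\big(7+\max(0,\log|\varphi(0)|)\big).\tag{5.1}$$

**LEMMA 5.2.** *Let $r\ge0$ be an integer, $h=2^{-r}T$, and $t_a=ah$ for $0\le a<2^r$. There are at most $16(k+1)KN$ pairs $(a,m)$ such that $[t_a,t_a+h]$ is not good for $m$.*

*Proof.* Let $D_a$ be the disc $|s-t_a|<4h$. Every complex number lies in at most $8$ of these discs.

First take $\widetilde H$ as in Lemma 5.1. Let $U$ be a connected component of the part of $X$ over $D_a$. The projection $U\to D_a$ is proper. Denote its degree by $d_U$ and its total ramification by $R_U$. The surface $U$ is connected and not compact, so its Euler characteristic $d_U-R_U$ is at most $1$. Therefore $d_U\le2R_U$ whenever $d_U\ge2$.

We call $U$ *clean* if $d_U=1$ and $U\cap S=\emptyset$. A clean component is the graph of a holomorphic map $D_a\to(\mathbb C\setminus\{0,1\})^k$. Consider the points of $X$ over $t_a$ that lie on no clean component. Their number is at most twice the total ramification over $D_a$, plus the number of points of $S$ over $D_a$. Summed over $a$, it is at most

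$$8(2R+\#S)\le8\big(2(k+1)K-k\big)N\le16(k+1)KN.\tag{5.2}$$

Now choose systems $H^{(l)}\to H$ to which Lemma 5.1 applies. By Theorem 3.2(iii) and (iv), for each $a$ the $N$ points $\lambda^m(t_a)$ are distinct nonsingular zeros of $H(\cdot,t_a)$. For large $l$ the system $H^{(l)}(\cdot,t_a)$ therefore has $N$ distinct zeros $\lambda^{m,a,l}$, which converge to $\lambda^m(t_a)$ as $l\to\infty$.

Fix $(a,m)$, and suppose that $(\lambda^{m,a,l},t_a)$ lies on a clean component for infinitely many $l$. Let $\varphi_l$ be the corresponding holomorphic maps on $D_a$. For large $l$ we have $|\varphi_l(t_a)|\le2K\kappa$. Applying (5.1) to each coordinate, we obtain

$$|\varphi_l(s)|\le e^{21}(2K\kappa)^3\le\frac{e^{21}}{16}\Lambda\le\Lambda^5\qquad\text{for }|s-t_a|<2h,$$

because $e^{21}/16<2^{28}\le\Lambda^4$. By Montel's theorem a subsequence converges on this smaller disc to a holomorphic map $\varphi$ with

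$$|\varphi|\le\Lambda^5,\qquad H(\varphi(s),s)=0,\qquad\varphi(t_a)=\lambda^m(t_a).$$

By the uniqueness in the implicit function theorem, $\varphi$ continues the curve $\lambda^m(\cdot)$. So the interval is good for $m$.

Consequently, if $[t_a,t_a+h]$ is not good for $m$, then for all large $l$ the point $(\lambda^{m,a,l},t_a)$ lies on no clean component. There are finitely many pairs $(a,m)$, so one value of $l$ serves for all of them. The claim follows from (5.2). □

We can now prove the main result.

**THEOREM 5.3.** *Let the real symmetric problem (1.1) satisfy (1.2) and (1.3). Let $\epsilon\in(0,1]$ and a number $\kappa$ satisfying (2.1), for instance $\kappa=k/\delta$, be given. Put $L=\lceil\log_2(128K^3\kappa^3/\epsilon)\rceil$. For every multiindex $m$, Algorithm 1 returns $\mu$ with $|\mu-\lambda^m|\le\epsilon$. The numbers $\ell(m)$ of its steps satisfy*

$$\frac1N\sum_m\ell(m)\le256\,(k+1)KL.$$

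*The number of arithmetic operations, averaged over $m$, is $O(kK^4L^4)$. For rational input, which includes $\kappa$ and $\epsilon$, the average number of bit operations is polynomial in the length of the input.*

*Proof.* The accuracy was proved in Theorem 4.3. The intervals treated for a given $m$ form a binary tree, whose inner nodes are the rejected intervals. So $\ell(m)$ is one plus twice the number of rejections.

By Theorem 4.3 a rejected interval is not good for $m$, and its length $2^{-r}T$ exceeds $2^{-7L-1}$. Hence $0\le r\le7L$. We apply Lemma 5.2 for each of these values of $r$ and use $L\ge7$ to get

$$\sum_m\ell(m)\le N+2(7L+1)\cdot16(k+1)KN\le256(k+1)KLN.$$

The bounds for the operations follow from Lemma 4.4. □

With $\kappa=k/\delta$ this is (1.4). Markov's inequality gives the following statement about individual multiindices.

**COROLLARY 5.4.** *Under the assumptions of Theorem 5.3, let $0<\xi<1$. For at least $(1-\xi)N$ multiindices $m$, Algorithm 1 computes $\lambda^m$ with error at most $\epsilon$ in at most $256(k+1)KL/\xi$ steps.*

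The runs for different multiindices are independent of each other. Each needs only polynomial storage, since the list never holds more than $7L+2$ intervals. Approximate eigenvectors come from $k$ ordinary symmetric eigenvalue problems. If $x_i$ is a unit eigenvector for the $m_i$th smallest eigenvalue of $W_i(\mu)$, then $\|W_i(\mu)x_i\|\le\epsilon$ by Theorem 3.2(i) with $t=1$.

## 6. An example.

The following diagonal problem shows what it would take to remove the average from Theorem 5.3. Let $C$ be an integer P-matrix of order $k$, that is, a matrix whose principal minors are all positive. Let $q\in\mathbb Z^k$ and $c:=1+\sum_{i,j}|C_{ij}|+\sum_i|q_i|$. We take $n_i=2$ and

$$A_i=\frac1c\begin{bmatrix}0&0\\0&q_i\end{bmatrix},\qquad B_{ij}=\frac1c\begin{bmatrix}I_{ij}&0\\0&C_{ij}\end{bmatrix},$$

where $I_{ij}$ are the entries of the identity matrix. Then (1.2) holds. The $i$th row of $c\,[x_i^TB_{ij}x_i]$ is a convex combination of the $i$th rows of $I$ and $C$. The determinant of this matrix is therefore a convex combination of $1$ and the principal minors of $C$. So (1.3) holds with $\delta=c^{-k}$.

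With $z=-\lambda$ we have $cW_i(\lambda)=\operatorname{diag}(z_i,(Cz+q)_i)$. Thus $\lambda$ has the multiindex $(1,\dots,1)$ exactly when

$$\min\big(z_i,(Cz+q)_i\big)=0,\qquad i=1,\dots,k.$$

This is the P-matrix linear complementarity problem. By Cramer's rule the coordinates of its solution are fractions with denominators at most $c^k$. Continued fractions recover them from an approximation with error $\epsilon=c^{-2k}/4$. For this accuracy and $\kappa=k/\delta$ we have $L=O(k\log c)$.

Any algorithm with polynomial bit complexity for *every* multiindex would therefore solve this complementarity problem in polynomial time. Whether that is possible is a long-standing open question [3, 7], which Theorem 5.3 does not settle.

The example also shows why the logarithmic dependence on $\kappa$ matters. Let $C$ have ones on the diagonal, twos on the superdiagonal and zeros elsewhere. Then $C/c\in\mathcal J$ and $|C^{-1}|=2^k-1$. A bound polynomial in $\kappa$ would thus be exponential in $k$, although the entries of $C$ are only $0$, $1$ and $2$.
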